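\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pb}{\bar p}
\DeclareMathOperator{\Proj}{Proj}
\renewcommand{\figurename}{Alg.}

\begin{document}
\title{Minimax Regret of Online Convex Optimization under Random Outages: A Three-Halves Law and an Optimal Blind Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax expected regret of online convex optimization when an arbitrary fixed sequence of losses is observed through random outages. After each observation, a hidden observation probability is drawn from a prior, so the gap $G$ until the next sub-gradient may be bursty or heavy-tailed. For every prior and horizon $T$, the dimension-free minimax regret is, up to universal constants,
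\[
DL\sqrt T\;\frac{\E[\min(G,T)^{3/2}]}{\E[\min(G,T)]},
\]
where $D$ is the diameter of the decision set and $L$ bounds the sub-gradients. A single blind algorithm attains this rate without knowing the prior or estimating any probability. Thus $\sqrt T$ regret is possible exactly when $G$ has a finite moment of order $3/2$. Earlier guarantees are governed by the squared gaps and can be polynomially larger, even with the prior known. We also determine the minimax regret in each dimension, up to logarithmic factors, when the prior is known and the losses are linear or revealed in full when observed. In fixed dimension, alternating good and bad spells of mean length $\tau$ then cost $\sqrt T+\tau$ rather than $\sqrt{\tau T}$.
\end{abstract}

\section{Introduction}
An online learner that receives data from a sensor or over a network must keep making decisions when the data stop arriving. Such failures come in runs, and a few long outages may account for much of the lost information. Two questions arise. How much regret does a given failure law force? Can a learner that does not know the law do equally well?

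Gokcesu and Kozat \cite{GK} study these questions in a model where a hidden observation probability is redrawn from a prior after each observation. For a known prior they analyze gradient descent with inverse probability weights. They match its guarantee with a lower bound of order $DL(\sum_kG_k^2)^{1/2}$, where $G_k$ are the gaps between observations. For an unknown prior they propose an empirical method and evaluate it by experiment.

The losses in their lower bound are redrawn exactly at the observation times, so they react to the failures. A signal does not usually react to the failures of the instrument that measures it. We therefore consider the standard oblivious adversary, whose losses are arbitrary but fixed in advance, and answer both questions for every prior.

The answer is governed by $T^{-1/2}\sum_kG_k^{3/2}$, for the following reason. Deep in an outage, the right decision comes from a slow learner, which tolerates stale data but has large regret. That learner can be trained on ordinary rounds and relied on only in the rare long outages. A fixed loss sequence cannot aim the slow learner's errors at those outages, so we pay only a small fraction of its regret.

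\subsection{Prior Art and Comparisons}
With independent observations of probability $p$, the optimal regret is of order $\sqrt{T/p}$, as in label efficient prediction \cite{CLS}. Unknown probabilities of this kind can be handled by counting waiting times \cite{NV}. The work closest to ours is \cite{GK}, whose prior model we adopt.

Squared gaps also govern feedback that is late rather than lost. A total delay $d_{\rm tot}$ gives regret of order $\sqrt{T+d_{\rm tot}}$ \cite{QK}, and this rate survives capacity limits that force some feedback to be dropped \cite{RAR}. For a prescribed sequence of batch lengths $G_k$, Qiao and Wu \cite{QW} show that $DL(\sum_kG_k^2)^{1/2}$ is optimal. Our results show that a random schedule can be polynomially easier than its typical realization would be if the adversary knew it.

Several ingredients have precedents. Parallel copies of a learner are used for delays in \cite{WO}. Slow movement of the iterates controls the bias of dependent sampling in \cite{DAJJ}, and geometrically sampled time scales give adaptation to an unknown mixing time in \cite{DL}. The latter two works optimize a fixed objective, with rates that depend on the mixing time. Our finite-dimensional method uses exponential weights with a Gaussian prior, whose stability is known from private and lazy optimization \cite{GLL,AKST}. Its correction term is in the spirit of optimism under delay \cite{Fla}.

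\subsection{Contributions}
\begin{itemize}
\item We give a blind sub-gradient algorithm, with at most one projection per round, that attains the rate in the abstract for every prior and horizon (Theorem~\ref{thm:blind}).
\item We prove a matching lower bound, valid even for learners that know the prior and later receive every missed function (Theorem~\ref{thm:lower}). Knowing the prior is therefore worth at most a universal constant factor in the dimension-free problem.
\item We determine the minimax regret for every prior, horizon and dimension up to logarithmic factors (Theorems~\ref{thm:dim} and~\ref{thm:dimlower}). The upper bound here uses the prior, and it requires linear losses or observations that reveal the whole function.
\end{itemize}

\subsection{Organization}
Sections~\ref{sec:problem} and~\ref{sec:prelim} give the model and the basic estimates. Section~\ref{sec:blind} presents the blind algorithm and proves its optimality. Section~\ref{sec:dim} treats a given dimension, and Section~\ref{sec:conc} concludes.

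\section{Problem Formulation and Notation}\label{sec:problem}
Let $\K\subset\mathbb R^d$ be compact and convex with diameter at most $D$, and fix $w_0\in\K$. Convex functions $f_1,\dots,f_T$ on $\K$ are fixed in advance, together with measurable sub-gradient selections of norm at most $L$. In round $t$ the learner chooses $w_t\in\K$, possibly at random. With $w^*$ minimizing $\sum_tf_t$, the regret is
\[
R_T=\sum_{t=1}^Tr_t(w_t),\qquad r_t(w)=f_t(w)-f_t(w^*).
\]
We set $r_t=0$ for $t>T$. In all proofs we rescale to $D=L=1$, so that $r_t$ is $1$-Lipschitz and $|r_t|\le1$.

The learner sees $g_t\in\partial f_t(w_t)$ only at the observation times $t_1<t_2<\cdots$. Put $t_0=0$. The gaps $G_k=t_k-t_{k-1}$ are independent copies of a positive integer variable $G$, and they are independent of the learner's randomness. Let $O_t$ indicate an observation at $t$, and let $k(t)=\max\{k:t_k<t\}$. The \emph{age} of round $t$ is $a_t=t-t_{k(t)}\ge1$. We write
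\begin{gather*}
p(a)=\Pr(G=a),\qquad \pb(a)=\Pr(G\ge a),\qquad m(n)=\sum_{a=1}^n\pb(a)=\E\min(G,n),\qquad m=m(T),\\
u_i=\Pr(t_k=i\text{ for some }k\ge0),\qquad U(n)=\sum_{i=0}^{n-1}u_i .
\end{gather*}
Note that $m(a)/a$ is nonincreasing and at least $\pb(a)$.

In the \emph{prior model} of \cite[Secs.~VI and VII]{GK}, each gap is geometric with a hidden parameter $X$, drawn afresh from a common prior on $(0,1]$. Then $\pb(a)=\E(1-X)^{a-1}$ is log-convex by the Cauchy--Schwarz inequality. Hence the hazard $h(a)=p(a)/\pb(a)$ is nonincreasing (take $h\equiv1$ if $G\equiv1$). We use only this property, which we call \emph{decreasing hazard}. No moment of $G$ is assumed finite.

Our rate is
\begin{equation}\label{eq:H}
H_T=\frac{\sqrt T}{m}\sum_{a=1}^T\pb(a)\sqrt a .
\end{equation}
The sum lies between $\frac23\E\min(G,T)^{3/2}$ and $\E\min(G,T)^{3/2}$. Unless stated otherwise, the constants $c$, $C$ and those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

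\section{Gradient Descent and Renewal Estimates}\label{sec:prelim}
Our base learner is projected sub-gradient descent with step size $D/(L\sqrt j)$ at its $j$th update. The standard analysis \cite{Zin} gives the following for $D=L=1$.

\begin{lemma}\label{lem:ogd}
Over its first $J$ updates, the base learner has regret at most $\frac32\sqrt J$ against every point of $\K$, and it travels a distance of at most $2\sqrt J$.
\end{lemma}

Since $\Pr(a_t=a)=u_{t-a}\pb(a)$, every gap law satisfies
\begin{equation}\label{eq:renewal}
\sum_{a=1}^t u_{t-a}\,\pb(a)=1\qquad(t\ge1).
\end{equation}
The first two parts of the next lemma are classical; see \cite{Brown} for the monotonicity.

\begin{lemma}\label{lem:ren}
\textup{(a)} For every gap law, $n/m(n)\le U(n)\le 2n/m(n)$.

\textup{(b)} Under decreasing hazard, $u_0\ge u_1\ge\cdots$ and $u_i\le1/m(i)$ for $i\ge1$.

\textup{(c)} Under decreasing hazard, if $n\le T$ and $B=\sum_{a\le n}a\,p(a)$, then $m(n)\le4\sqrt{mB}+nm/T$.
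\end{lemma}
\begin{proof}
(a) Summing \eqref{eq:renewal} over $t\le n$ and over $t\le2n$ gives $n\le U(n)m(n)\le2n$.

(b) The age is a Markov chain that moves from $a$ to $1$ with probability $h(a)$, and otherwise to $a+1$. Drive two such chains by the same uniform variables. The younger resets whenever the older does, so their order is preserved. Since $a_2\ge a_1=1$, the age $a_{t+1}$ stochastically dominates $a_t$. Thus $u_t=\E h(a_t)$ is nonincreasing, and \eqref{eq:renewal} gives $u_im(i)\le1$.

(c) The sequence $p=h\pb$ is nonincreasing. Hence $B\ge n^2p(n)/2$, and for $1\le j\le T$,
\[
\pb(n+1)\le\pb(j)+(j-1)p(n)\le m/j+(j-1)p(n).
\]
Take $j=\min(T,\lceil\sqrt{m/p(n)}\rceil)$, or $j=T$ if $p(n)=0$. This gives $\pb(n+1)\le m/T+2\sqrt{mp(n)}$. Therefore
\[
m(n)=B+n\pb(n+1)\le B+2\sqrt{2mB}+nm/T,
\]
and $B\le m$ completes the proof.
\end{proof}

\section{Blind Learning with Missing Gradients}\label{sec:blind}
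\subsection{Selecting a Learner by Age}
Alg.~\ref{alg:main} keeps a copy of the base learner for each $n\in\{1,2,4,\dots\}$, created when first needed. Let $\hat a$ be the smallest power of two that is at least $a$. In a round of age $a$, the algorithm plays copy $n$ with probability
\[
\pi_n(a)=\frac{\hat a}{2n}\,\mathbf 1\{n\ge a\}.
\]
These probabilities sum to one, and
\begin{equation}\label{eq:pi}
\frac a{2n}\le\pi_n(a)\le\frac an\quad(a\le n),\qquad
\sum_n\pi_n(a)\sqrt n=\frac{\sqrt{\hat a}}{2-\sqrt2}\le\frac52\sqrt a .
\end{equation}
Copies with large $n$ are seldom updated, which is what makes them slow. Unlike the methods of \cite{GK}, the algorithm changes its decision during an outage.

\begin{figure}[!t]
\caption{Age-Selected Sub-Gradient Descent}\label{alg:main}
\begin{algorithmic}[1]
\STATE Each copy $n$ starts with $x^{(n)}=w_0$ and $j_n=0$. Set $a=1$.
\FOR{$t=1,2,\dots$}
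\STATE Set $n=\hat a$. Toss a fair coin until the first head, doubling $n$ at each tail.
\STATE Play $w_t=x^{(n)}$.
\IF{$g_t$ is observed}
\STATE $j_n\leftarrow j_n+1$, \ $x^{(n)}\leftarrow\Proj_\K\big(x^{(n)}-\frac{D}{L\sqrt{j_n}}\,g_t\big)$, \ $a\leftarrow1$.
\ELSE
\STATE $a\leftarrow a+1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{figure}

\subsection{Expected Regret Guarantee}
Let $x^{(n)}_k$ be the state of copy $n$ just after time $t_k$, with no updates after round $T$. Define
\[
S_n(a)=\E\sum_{k\ge0}r_{t_k+a}\big(x_k^{(n)}\big).
\]
Given the history through $t_k$, round $t_k+a$ has age $a$ and uses copy $n$ with probability $\pb(a)\pi_n(a)$. Hence
\begin{equation}\label{eq:split}
\E R_T=\sum_{a=1}^T\pb(a)\sum_n\pi_n(a)S_n(a).
\end{equation}
The next lemma transfers a copy's guarantee from the ages at which it is trained to every age at which it may be played.

\begin{lemma}\label{lem:transfer}
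Let $\rho=\sum_bp(b)\pi_n(b)$ and $\Delta_n=\max_{1\le a,b\le n}\sum_i|u_{i-a}-u_{i-b}|$. For any gap law with $\rho>0$ and any $a\le n$,
\[
S_n(a)\le\frac32\sqrt{U(T)/\rho}+\Delta_n\Big(1+2\sqrt{\rho\,U(T)}\Big).
\]
\end{lemma}
\begin{proof}
Write $x_k=x_k^{(n)}$, and let $J$ be the number of updates of this copy. Given the history through $t_k$, the next observation occurs at $t_k+b$ and belongs to this copy with probability $p(b)\pi_n(b)$. The expected number of $k\ge0$ with $t_k<T$ is $U(T)$, so $\E J\le\rho U(T)$. Lemma~\ref{lem:ogd} and Jensen's inequality give
\[
\sum_bp(b)\pi_n(b)S_n(b)\le\frac32\sqrt{\rho U(T)},\qquad
\E\sum_{l\ge1}\|x_l-x_{l-1}\|\le2\sqrt{\rho U(T)} .
\]
In particular, some $b\le n$ has $S_n(b)\le\frac32\sqrt{U(T)/\rho}$.

Now expand $r_t(x_k)=r_t(x_0)+\sum_{l=1}^k[r_t(x_l)-r_t(x_{l-1})]$ in the definition of $S_n(a)$. The history through $t_l$ determines $x_l$ and $x_{l-1}$. Given that history, the expected number of $k\ge l$ with $t_k+a=t_l+i$ is $u_{i-a}$. Because the functions $r_t$ are fixed, it follows that
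\[
S_n(a)=\sum_{i\ge1}u_{i-a}\Big(r_i(x_0)+\E\sum_{l\ge1}\big[r_{t_l+i}(x_l)-r_{t_l+i}(x_{l-1})\big]\Big).
\]
The expression in parentheses does not depend on $a$, and its absolute value is at most $1+2\sqrt{\rho U(T)}$. Subtracting the same identity for $b$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:copy}
Under decreasing hazard, $S_n(a)\le32\sqrt{nT}/m(a)$ for all $a\le\min(n,T)$.
\end{lemma}
\begin{proof}
We always have $S_n(a)\le U(T)\le2T/m$. This suffices when $n>T$. It also suffices when $n\le T$ and $m(n)\le4nm/T$, since then $2T/m\le8n/m(n)$.

In the remaining case, Lemma~\ref{lem:ren}(c) gives $\sqrt{mB}\ge3m(n)/16$. By \eqref{eq:pi}, $B/(2n)\le\rho\le m/n$. Consequently
\[
\frac32\sqrt{\frac{U(T)}\rho}\le3\sqrt{\frac{nT}{mB}}\le\frac{16\sqrt{nT}}{m(n)},\qquad \rho\,U(T)\le\frac{2T}n .
\]
For a shift $0\le j<n$, the monotonicity of $u$ gives
\[
\sum_i|u_i-u_{i-j}|=\sum_{i<j}u_i+\sum_{i\ge j}(u_{i-j}-u_i)\le2U(n).
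\]
Thus $\Delta_n\le4n/m(n)$. The second term in Lemma~\ref{lem:transfer} is therefore at most $(4+8\sqrt2)\sqrt{nT}/m(n)\le16\sqrt{nT}/m(n)$. Finally, $m(n)\ge m(a)$.
\end{proof}

\begin{theorem}\label{thm:blind}
For every gap law with decreasing hazard, and in particular for every prior, Alg.~\ref{alg:main} satisfies
\[
\E R_T\le480\,DL\,H_T
\]
for all horizons, dimensions and fixed sequences of convex losses.
\end{theorem}
\begin{proof}
By \eqref{eq:pi}, \eqref{eq:split} and Lemma~\ref{lem:copy},
\[
\E R_T\le80\sqrt T\sum_{a=1}^T\frac{\pb(a)\sqrt a}{m(a)} .
\]
Let $a^*$ be the least $a$ with $m(a)\ge m/2$. The terms with $a\ge a^*$ sum to at most $2H_T/\sqrt T$. Moreover, $\sum_{a=a^*}^T\pb(a)\ge m/2$, so \eqref{eq:H} gives $\sqrt{a^*}\le2H_T/\sqrt T$. Since $\pb(a)/m(a)\le1/a$, the terms with $a<a^*$ sum to at most $2\sqrt{a^*}\le4H_T/\sqrt T$.
\end{proof}

\subsection{Minimax Regret Lower Bound}
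\begin{theorem}\label{thm:lower}
Let $\K$ be a ball of diameter $D$ in dimension $d\ge T$. For every gap law and every learner, some fixed sequence of $L$-Lipschitz convex losses gives
\[
\E R_T\ge\frac{DL}{2\sqrt T}\sum_{t=1}^T\E\sqrt{a_t}\ge\frac{DL}{12}H_T .
\]
This holds even if the learner knows the law and receives all of $f_1,\dots,f_{t_k}$ at time $t_k$.
\end{theorem}
\begin{proof}
Center the ball at the origin. Let the first $T$ coordinates of $v$ be independent and uniform on $\{\pm1/(2\sqrt T)\}$, and let the rest be zero. Put
\[
f_t(w)=\Big(\sum_{i\le t}(w(i)-v(i))^2\Big)^{1/2}.
\]
Every $f_t$ vanishes at $v\in\K$.

Condition on the observation times and the learner's randomness. Then $w_t$ depends only on the first $t-a_t$ coordinates of $v$. Let $w'$ and $v'$ be the restrictions of $w_t$ and $v$ to the next $a_t$ coordinates. The vector $v'$ is symmetric and independent of $w'$, so the conditional expectation satisfies
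\[
\E f_t(w_t)\ge\tfrac12\E\big(\|w'-v'\|+\|w'+v'\|\big)\ge\|v'\|=\tfrac12\sqrt{a_t/T}.
\]
Some fixed $v$ gives at least the average regret, which proves the first inequality.

For the second, $\sum_t\E\sqrt{a_t}=\sum_{b\le T}\pb(b)\sqrt b\,U(T-b+1)$. Lemma~\ref{lem:ren}(a) gives
\begin{equation}\label{eq:half}
U(T-b+1)\ge T/(2m)\qquad(b\le\lceil T/2\rceil).
\end{equation}
For $b=\lceil a/2\rceil$ we have $\pb(a)\sqrt a\le\sqrt2\,\pb(b)\sqrt b$, and each $b$ arises from at most two values of $a$. Hence $\sum_t\E\sqrt{a_t}\ge\sqrt T H_T/(4\sqrt2)$.
\end{proof}

\subsection{Optimality for Every Prior}
\begin{corollary}\label{cor:main}
Under decreasing hazard, the dimension-free minimax expected regret is $\Theta(DLH_T)$, whether or not the law is known. For a fixed law, it is of order $\sqrt T$ if and only if $\E G^{3/2}<\infty$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:blind} and~\ref{thm:lower}. The last claim follows from \eqref{eq:H} when $\E G<\infty$. When $\E G=\infty$, the ratio $H_T/\sqrt T$ is an average of $\sqrt a$ under weights that escape to infinity, so it is unbounded.
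\end{proof}

Consider the beta priors of \cite{GK}, with parameters $\alpha,\beta>0$. Here $\pb(a)$ is of order $a^{-\alpha}$. With constants depending on $\alpha$ and $\beta$, the minimax rates are
\[
\begin{array}{c|ccccc}
&\alpha<1&\alpha=1&1<\alpha<3/2&\alpha=3/2&\alpha>3/2\\\hline
H_T&T&T/\log T&T^{2-\alpha}&\sqrt T\log T&\sqrt T
\end{array}
\]
For $1<\alpha<2$, the longest gap is of order $T^{1/\alpha}$. Both the known-prior guarantee of \cite{GK} and its lower bound for reacting losses are at least that large. Alg.~\ref{alg:main} improves the exponent throughout this range. For $\alpha$ just above $3/2$, the improvement is from nearly $T^{2/3}$ to $\sqrt T$.

The growth rate remains optimal without the monotonicity assumption.

\begin{corollary}
For any gap law with $p(1)>0$ and $\E G<\infty$, Alg.~\ref{alg:main} is dimension-free minimax optimal at all horizons, up to a factor that depends only on the law.
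\end{corollary}
\begin{proof}
By \eqref{eq:renewal}, the series $\sum_{i\ge0}(u_i-u_{i-1})z^i$ is the reciprocal of $\sum_a\pb(a)z^{a-1}=(1-\E z^G)/(1-z)$. The latter has summable coefficients and no zero in the closed unit disk. Wiener's lemma therefore gives $V=\sum_i|u_i-u_{i-1}|<\infty$, as in \cite{EFP}.

Now $\Delta_n\le nV$, $p(1)/(2n)\le\rho\le\E G/n$ and $U(T)\le T$. For $n\le T$, Lemma~\ref{lem:transfer} bounds $S_n(a)$ by a law-dependent multiple of $\sqrt{nT}$. For $n>T$, use $S_n(a)\le T$. Conclude by \eqref{eq:pi}, \eqref{eq:split} and Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} allows missed feedback to arrive late. Corollary~\ref{cor:main} therefore also gives the minimax regret for batched feedback with independent batch lengths of decreasing hazard.
\end{remark}

\section{Learning in a Given Dimension}\label{sec:dim}
The lower bound above uses a new direction in each round. With fewer directions available, the learner can do better. For $n\le T$, define
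\[
\phi(n)=\frac{m(n)}m,\qquad q(n)=1-\phi(n),\qquad
\Gamma(n)=\min\Big\{\sqrt{\frac{nT}{\phi(n)}},\ \frac{n\sqrt d}{\phi(n)^2}\Big\}.
\]
Roughly, $q(n)$ is the fraction of rounds with age above $n$. The rate in dimension $d$ is
\[
H_{T,d}=\sqrt{mT}+\max_{1\le n\le T}q(n)\Gamma(n).
\]
In this section an observation reveals the function $f_t$. For linear losses, this is the same as observing $g_t$. We put $\ell=1+\lceil\log_2T\rceil$ and write $f(\nu)=\int f\,d\nu$ for a signed measure $\nu$.

\subsection{Expected Regret Guarantee}
We play a distribution over $\K$ and add multiples of its recent increments. The added terms cancel the cost of stale information exactly in expectation. The difficulty is to keep the result nonnegative, and this is where the dimension enters. The first lemma limits the number of recent increments, and the second limits their size.

\begin{lemma}\label{lem:good}
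With probability at least $1-T^{-8}$,
\begin{equation}\label{eq:good}
\sum_{k\ge0:\,t_k<t}\frac{m(t-t_k)}{t-t_k}\le\Lambda:=60\ell^2\qquad\text{for all }t\le T.
\end{equation}
\end{lemma}
\begin{proof}
Let $M=\lceil2U(n)\rceil\le3U(n)$. Markov's inequality gives $\Pr(t_M<n)\le1/2$, so independence gives $\Pr(t_{k+10\ell M}-t_k<n)\le T^{-10}$. Take a union bound over $k<T$ and $n\le T$. Outside an event of probability $T^{-8}$, any $n$ consecutive times in $[0,T)$ contain at most $30\ell U(n)$ of the $t_k$. For a lag $i\in[n,2n)$ we have $m(i)/i\le2/U(n)$. Sum over the at most $\ell$ dyadic values of $n$.
\end{proof}

\begin{lemma}\label{lem:ew}
Let $D=1$, $\eta>0$ and $s=(d\ell)^{-1/2}$. Let $F_1,\dots,F_K$, with $K\le T$, be convex and $1$-Lipschitz. Let $\nu_k$ be the probability measure on $\K$ with density proportional to
\begin{equation}\label{eq:ew}
\exp\Big(-s^{-2}\Big[\tfrac12\|w-w_0\|^2+\eta\sum_{l\le k}F_l(w)\Big]\Big)
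\end{equation}
with respect to volume on the affine hull of $\K$.

\textup{(a)} $\sum_{k=1}^K[F_k(\nu_{k-1})-F_k(w^*)]\le\frac3{2\eta}+\frac{\eta K}2+1$.

\textup{(b)} $|f(\nu_l-\nu_{l-1})|\le\eta$ for every $1$-Lipschitz $f$.

\textup{(c)} If $l\le k$ and $(k-l+1)\eta\ell\sqrt d\le1$, then the density of $\nu_l-\nu_{l-1}$ with respect to $\nu_k$ has $L^{2\ell}(\nu_k)$ norm at most $C\eta\ell\sqrt d$.
\end{lemma}
\begin{proof}
We use the following concentration inequality \cite{BL}. Suppose that $\nu$ has density $e^{-V}$ on a convex set, where $V$ is $s^{-2}$-strongly convex. Then every $1$-Lipschitz $f$ satisfies
\begin{equation}\label{eq:subg}
\int e^{\theta(f-f(\nu))}d\nu\le e^{\theta^2s^2/2}\qquad(\theta\in\mathbb R).
\end{equation}
In particular, $f$ has variance at most $s^2$, and $\|f-f(\nu)\|_{L^j(\nu)}\le Cs\sqrt j$.

(a) Put $\lambda=\eta/s^2$ and $\Phi=-\lambda^{-1}\ln\int e^{-\lambda\sum_kF_k}d\nu_0$. Telescoping and \eqref{eq:subg} give $\Phi\ge\sum_kF_k(\nu_{k-1})-\eta K/2$. The set $(1-1/T)w^*+\K/T$ has $\nu_0$-mass at least $T^{-d}e^{-1/(2s^2)}\ge e^{-3/(2s^2)}$. On that set, $\sum_kF_k\le\sum_kF_k(w^*)+1$. Hence $\Phi\le\sum_kF_k(w^*)+1+3/(2\eta)$.

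(b) For $\theta\in[0,1]$, let $\mu_\theta\propto e^{-\theta\lambda F_l}\nu_{l-1}$. The derivative of $f(\mu_\theta)$ is $-\lambda\operatorname{Cov}_{\mu_\theta}(f,F_l)$, which has absolute value at most $\lambda s^2=\eta$.

(c) All norms are under $\nu_k$. The density $Z_\theta=d\mu_\theta/d\nu_k$ has the form $e^F/\int e^Fd\nu_k$, where $F$ is $(k-l+1)\lambda$-Lipschitz. By Jensen's inequality, $Z_\theta\le e^{F-F(\nu_k)}$. Thus \eqref{eq:subg} gives
\[
\|Z_\theta\|_{4\ell}\le\exp\big(2\ell(k-l+1)^2\lambda^2s^2\big)\le e^2 .
\]
It follows that $|F_l(\mu_\theta)-F_l(\nu_k)|\le s\|Z_\theta\|_2\le e^2s$, and so $\|F_l-F_l(\mu_\theta)\|_{4\ell}\le Cs\sqrt\ell$. Since $\partial_\theta Z_\theta=-\lambda(F_l-F_l(\mu_\theta))Z_\theta$, H\"older's inequality gives $\|\partial_\theta Z_\theta\|_{2\ell}\le C\lambda s\sqrt\ell=C\eta\ell\sqrt d$. Integrate over $\theta$.
\end{proof}

\begin{theorem}\label{thm:dim}
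Suppose that the gap law has decreasing hazard and that observations reveal the loss functions. A learner that knows the law and $T$ can guarantee
\[
\E R_T\le C\ell^9\,DL\,H_{T,d}
\]
for every fixed sequence of convex losses.
\end{theorem}
\begin{proof}
Write $H=H_{T,d}$ and assume $T\ge2$. If $\pb(T+1)U(T)>1/2$, then $\pb(T+1)>m/(4T)$ and $q(\lfloor T/2\rfloor)\ge1/8$. In that case $H\ge T/24$, and the claim is trivial. Otherwise, \eqref{eq:renewal} at $t=2T$ gives $1\le mu_T+\pb(T+1)U(T)$, so
\begin{equation}\label{eq:ulow}
u_a\ge1/(2m)\qquad(0\le a\le T).
\end{equation}

\emph{Step 1: Levels.} We use the $\ell$ levels $n=1,2,4,\dots,\hat T$. Put $\omega_1=\omega_2=1$, and $\omega_n=q(n/4)$ for $n\ge4$. At age $a\le T$, give mass $\chi_n(a)=\omega_n/\ell$ to each level $n>\hat a$. Give the remaining mass to level $\hat a$, and none to lower levels. For $a,i\le\min(n,T)$, we claim that
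\begin{equation}\label{eq:levels}
\chi_n(a)\ge\frac{\omega_n}\ell,\qquad
\pb(a)\chi_n(a)\le4\omega_n\frac{m(a)}a,\qquad
\omega_n\Gamma(i)\le4H .
\end{equation}
The first inequality holds because at most $\ell-1$ levels exceed $\hat a$.

The second follows from $\pb(a)\le m(a)/a$ if $a\le n/2$ or $\omega_n\ge1/2$. Otherwise $m(a)\ge m/2$ and $(a/2)\pb(a)\le(a-n/4)\pb(a)\le m\omega_n$, which again suffices.

For the third, if $n\ge4$, put $i'=\min(i,n/4)$. Then $\omega_n\le q(i')$ and $\Gamma(i)\le4\Gamma(i')$. If $n\le2$, use $\Gamma(i)\le2\Gamma(1)\le2\sqrt{mT}$.

By \eqref{eq:levels}, a level with $\omega_n=0$ almost surely receives no mass, and we discard it.

\emph{Step 2: An exact identity.} Fix a level $n$ and drop its index. Put $\gamma_a=\pb(a)\chi(a)/u_a$. For $t\le T$ and $1\le l\le k(t)$, define
\[
W_t=\sum_{k=0}^{k(t)}\gamma_{t-t_k},\qquad
b_{t,l}=u_{t-t_l}\sum_{k=0}^{l-1}\gamma_{t-t_k},\qquad
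\bar W=8m\omega\Lambda,\qquad
\eta=\frac{c\,m\omega}{\ell^6H},
\]
where $c$ is a small universal constant. Let $\nu_k$ be given by \eqref{eq:ew} with $F_l=(W_{t_l}/\bar W)f_{t_l}$. It is determined by $t_1,\dots,t_k$.

Given $t_1,\dots,t_k$ with $t_k<t$, the indicator $O_t$ has mean $u_{t-t_k}$, and the event $k(t)=k$ has probability $\pb(t-t_k)$. Hence
\[
\E\big[\chi(a_t)r_t(\nu_{k(t)})\big]=\E\Big[O_t\sum_{k=0}^{k(t)}\gamma_{t-t_k}r_t(\nu_k)\Big].
\]
Substitute $\nu_k=\nu_{k(t)}-\sum_{l=k+1}^{k(t)}(\nu_l-\nu_{l-1})$. In the term indexed by $l$, condition on $t_1,\dots,t_l$ to replace $O_t$ by $u_{t-t_l}$. This gives
\begin{equation}\label{eq:identity}
\E\,r_t\Big(\chi(a_t)\nu_{k(t)}+\sum_{l=1}^{k(t)}b_{t,l}(\nu_l-\nu_{l-1})\Big)=\E\big[O_tW_t\,r_t(\nu_{k(t)})\big].
\end{equation}

\emph{Step 3: The decision.} We apply the correction in \eqref{eq:identity} only at the lags in
\[
I=\{i\le\min(n,T):\ \omega\,i\sqrt d/\phi(i)^2\le4H\}.
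\]
Thus level $n$ contributes the signed measure
\[
\xi_t^{(n)}=\chi(a_t)\nu_{k(t)}+\sum_{l\ge1:\,t-t_l\in I}b_{t,l}(\nu_l-\nu_{l-1}).
\]
The sum over the levels has total mass one. The learner normalizes the positive part of this sum and plays its mean. By Jensen's inequality and $|r_t|\le1$,
\begin{equation}\label{eq:play}
r_t(w_t)\le\sum_n\Big[r_t\big(\xi_t^{(n)}\big)+2\big(\xi_t^{(n)}\big)^-(\K)\Big].
\end{equation}
It remains to show that each level contributes $O(\ell^8H)$ to the expected sum over $t$.

By \eqref{eq:ulow}, we always have $b_{t,l}\le W_t\le2T^2$. Hence the event on which \eqref{eq:good} fails contributes $O(1)$ to each expectation below. When \eqref{eq:good} holds, \eqref{eq:ulow} and \eqref{eq:levels} give $W_t\le\bar W$, so Lemma~\ref{lem:ew} applies. In that case Lemma~\ref{lem:ren}(b) also gives $b_{t,l}\le\bar W/m(t-t_l)$. Note that $b_{t,l}=0$ if $t-t_l\ge n$.

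\emph{Step 4: Regret of the signed measure.} The expected number of observations is at most $2T/m$. By Lemma~\ref{lem:ew}(a), the right side of \eqref{eq:identity} sums over $t$ to at most
\[
\bar W\Big(\frac3{2\eta}+\frac{\eta T}m+1\Big)+O(1)=O(\ell^8H),
\]
where we used $H^2\ge mT$ and $H\ge m$.

For an omitted lag $i\le\min(n,T)$, the last inequality of \eqref{eq:levels} gives $1/\phi(i)\le16H^2/(\omega^2iT)$. By Lemma~\ref{lem:ew}(b), omitting these lags changes the expected total by at most
\[
\frac{2T}m\,\eta\,\frac{\bar W}m\sum_{i\le T}\frac{16H^2}{\omega^2iT}+O(1)=O(H).
\]
Therefore $\E\sum_tr_t(\xi_t^{(n)})=O(\ell^8H)$.

\emph{Step 5: Negative mass.} Assume \eqref{eq:good} and put $Q=4H/(m\omega\sqrt d)$, so that $Q\eta\ell\sqrt d=4c\ell^{-5}$. Every $i\in I$ satisfies
\[
\frac i{m(i)}\le Q,\qquad \frac1{m(i)}\le\frac Qm\cdot\frac{m(i)}i .
\]
By the first inequality and \eqref{eq:good}, $k(t)-l+1\le\Lambda Q$ whenever $t-t_l\in I$. For small $c$, Lemma~\ref{lem:ew}(c) therefore applies to every retained increment, with $k=k(t)$. By the second inequality and \eqref{eq:good}, the retained coefficients sum to at most $\bar W\Lambda Q/m=8\omega\Lambda^2Q$.

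If any coefficient is nonzero, then $a_t\le n$ and $\chi(a_t)\ge\omega/\ell$. We can then write $\xi_t^{(n)}=\chi(a_t)(1+Y)\nu_{k(t)}$, where
\[
\|Y\|_{L^{2\ell}(\nu_{k(t)})}\le8\ell\Lambda^2Q\cdot C\eta\ell\sqrt d\le\tfrac12
\]
for small $c$. The negative mass is at most $\int|Y|^{2\ell}d\nu_{k(t)}\le4^{-\ell}\le T^{-2}$. Summing \eqref{eq:play} over the rounds and the $\ell$ levels completes the proof.
\end{proof}

\subsection{Minimax Regret Lower Bound}
\begin{theorem}\label{thm:dimlower}
For every gap law, $T$ and $d$, there is a convex set $\K\subset\mathbb R^d$ of diameter $D$ on which every learner has
\[
\E R_T\ge c\,DL\,H_{T,d}
\]
for some fixed sequence of $L$-Lipschitz linear losses.
\end{theorem}
\begin{proof}
We use cubes $[-z,z]^{d'}$, with $d'\le d$ and $z=1/(2\sqrt{d'})$. The comparator is $z\sigma$, where $\sigma$ is uniform on $\{\pm1\}^{d'}$. The losses are drawn independently of the observation times, so a bound on their average gives a bound for some fixed sequence. Unassigned rounds have zero loss. Fix $n\le T$ and write $\phi=\phi(n)$.

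\emph{First construction.} Divide the horizon into $N=\lceil T/n'\rceil$ intervals of length at most $n'=\lceil n/2\rceil$. Then $T/n\le N\le4T/n$. By \eqref{eq:half} and $\pb(a)\le\pb(\lceil a/2\rceil)$,
\[
\sum_{t\le T}\Pr(a_t\ge n')\ge\frac T{2m}\sum_{b=n'}^{\lceil T/2\rceil}\pb(b)\ge\frac{Tq(n)}4 .
\]
Choose the $d'=\min(d,N)$ intervals that contribute most to the left side. On the $i$th of them, use $f_t(w)=-\sigma_iw(i)$.

Regret against $z\sigma$ is nonnegative in every round. If $a_t\ge n'$, the current sign has not been observed, so the round has mean regret $z$. The expected regret is therefore at least
\begin{equation}\label{eq:first}
z\,\frac{d'}N\,\frac{Tq(n)}4\ge\frac{q(n)}{32}\min\{n\sqrt d,\sqrt{nT}\}.
\end{equation}
This is $\Omega(q(n)\Gamma(n))$ when $\phi>10^{-3}$.

\emph{Second construction.} Now take $N=\lfloor T/n\rfloor$ consecutive intervals of length $n$, and call an interval \emph{hit} if it contains an observation. The $n$ rounds after a hit interval have age at most $2n$. Thus the expected number of hit intervals is at most
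\[
U(2T)m(2n)/n\le8T\phi/n\le16\phi N .
\]
Let $M\le N$ satisfy $\phi M\ge1/2$, and put $d'=\min(d,\lfloor N/M\rfloor)$ and $\epsilon=1/(12\sqrt{\phi M})$. Split the $d'M$ intervals least likely to be hit into $d'$ groups of size $M$. On each interval of group $i$, use $f_t(w)=-Zw(i)$. Here $Z$ is a sign of mean $\epsilon\sigma_i$, drawn independently for each interval. A round in this interval has expected regret
\[
\epsilon\big(z-\E[\sigma_iw_t(i)]\big)-\E\big[(Z-\epsilon\sigma_i)w_t(i)\big].
\]
Given the observation times, the last expectation vanishes unless the interval was hit before $t$, and it is always at most $z$. Its average over the chosen rounds is thus at most $16\phi z$, and it is zero when $n=1$.

Let $V_i$ be the number of hit intervals in group $i$. The two possible laws of a sign have relative entropy at most $4\epsilon^2$, since $\epsilon\le1/2$. Pinsker's inequality gives $\E[\sigma_iw_t(i)]\le z\epsilon\sqrt{2\E V_i}$. The average of this bound over $i$ is at most $z\epsilon\sqrt{32\phi M}\le z/2$. Hence the expected regret is at least
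\begin{equation}\label{eq:second}
z\,n\,d'M\big(\epsilon/2-16\phi\,\mathbf 1\{n>1\}\big).
\end{equation}

For $n=1$ we have $\phi=1/m$, and $M=T$ gives regret at least $\sqrt{mT}/48$.

For $\phi\le10^{-3}$, take $M=\min(N,\lfloor10^{-6}\phi^{-3}\rfloor)$. Since $\phi\ge n/T$, we have $\phi M\ge1/2$. Also $\epsilon\ge64\phi$ and $d'M=\Omega(\min\{d\phi^{-3},T/n\})$. Thus \eqref{eq:second} is $\Omega(n\sqrt{d'M/\phi})=\Omega(\Gamma(n))$. Together with \eqref{eq:first}, this covers every term of $H_{T,d}$.
\end{proof}

\begin{corollary}
Let $2\le\tau\le T$ be an integer. Let the prior put mass $1/\tau$ at $X=1/\tau$ and the rest at $X=1$, so that observed spells and outages both have mean length of order $\tau$. For linear losses, or convex losses revealed in full when observed, the minimax regret over decision sets in dimension $d$ is, up to powers of $\log T$,
\[
DL\big(\sqrt T+\min\{\tau\sqrt d,\sqrt{\tau T}\}\big).
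\]
\end{corollary}
\begin{proof}
Here $\pb(a)=\tau^{-1}(1-1/\tau)^{a-1}$ for $a\ge2$. Hence $1\le m\le2$, $\phi\ge1/2$, $q(n)\le e^{-n/\tau}$ and $q(\lfloor\tau/2\rfloor)\ge1/(4e)$. Apply Theorems~\ref{thm:dim} and~\ref{thm:dimlower}.
\end{proof}

For $\tau$ of order $\sqrt T$ and fixed $d$, this regret is $\sqrt T$ up to logarithms, whereas $(\sum_kG_k^2)^{1/2}$ is of order $T^{3/4}$.

\section{Conclusion}\label{sec:conc}
For losses that do not react to observation failures, the dimension-free cost of outages is set by the $3/2$ moment of the gaps. Selecting among copies of gradient descent according to the age of the last observation attains this cost for every prior, with no knowledge of the prior. In a given dimension, an exact correction for stale information can reduce the cost further, and the resulting rate is optimal up to logarithms.

All these guarantees concern expected regret. It remains open whether the rate $H_{T,d}$ can be attained blindly, or from sub-gradients alone when the losses are nonlinear.

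\end{document}
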